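# Scaling Up Kernel SVM Without the Landmark Matrix: An Implicit Whitening Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-rank linearization turns a kernel support vector machine (SVM) into a linear one. It computes the similarities of each sample to $k$ landmarks and whitens them with the $k\times k$ landmark kernel matrix, so memory and time per sample are quadratic in $k$. The reduced SVM (RSVM) omits this matrix and is less accurate. We show that the accuracy can be kept without ever evaluating the matrix. Our algorithm reads the raw similarities once, uses $\widetilde O(k)$ memory and time per sample, and attains the optimal worst-case rates of kernel SVM up to logarithmic factors. It rests on a general theorem: in stochastic linear prediction under a fourth-moment condition, preconditioning by the inverse square root of the unknown second-moment matrix can be simulated in near-linear time and memory, even for nonsmooth losses. We also determine what RSVM loses. On data separable with margin $1/B$, its worst-case error from $n$ samples is of order $(B^2/n)^{2/3}$, while our algorithm achieves $B^2/n$ on the same features, both up to logarithmic factors.**

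***Index Terms*— Large-scale learning, limited memory, Nyström method, preconditioning, reduced SVM, stochastic gradient descent.**

## I. Introduction

Kernel SVMs are accurate but expensive to train, whereas linear SVMs can be trained while the data stream past. Low-rank linearization aims to combine the two. Lan *et al.* [1] select $k$ landmarks, form the Nyström features [2], and pass them to a linear solver. Let $\mathbf K_{\rm rz}$ hold the similarities between samples and landmarks, and let $\mathbf K_{\rm zz}$ be the kernel matrix of the landmarks. Up to a rotation, their low-rank linearized SVM (LLSVM) is trained on $\mathbf K_{\rm rz}\mathbf K_{\rm zz}^{-1/2}$. With enough landmarks, this map preserves the learning guarantees of kernel SVM [3].

The whitening factor $\mathbf K_{\rm zz}^{-1/2}$ limits the number of landmarks one can afford. It takes $O(k^3)$ time to compute, $O(k^2)$ memory to store, and $O(k^2)$ time to apply to a sample. In the experiments of [1], training time grows quadratically in $k$ for LLSVM and linearly for random features.

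RSVM [4], [5] trains directly on $\mathbf K_{\rm rz}$ and avoids these costs, but it is reported in [1] to be less accurate. Theory also discourages it, because using a kernel as a raw similarity can square the margin [6]. Two questions remain. How much accuracy does RSVM actually lose? Must every learner with raw similarities and linear memory suffer a similar loss?

In this paper, we answer both. First, we show that the regularized landmark matrix is equivalent, up to constants, to the square root of the regularized second-moment matrix of the raw similarities. Second, we prove our main result: preconditioning by the inverse of such a square root can be simulated in one pass with polylogarithmically many vectors (Theorem 1). This holds for general feature vectors, and it also improves the rate of accelerated stochastic gradient descent (SGD) for noiseless least squares. Third, we deduce that raw similarities and near-linear memory suffice to match kernel SVM (Theorem 2). Last, we find the sharp error exponent of RSVM on separable data (Theorem 3).

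## II. Recovering the Landmark Matrix From Raw Similarities

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\psi$. Samples $(x,y)$, with $y=\pm1$, are independent and identically distributed (i.i.d.). Write
$$\mathcal R(f)=\mathbb E(1-yf(x))_+,\qquad \operatorname{err}(f)=\Pr[yf(x)\le0].$$
The letter $c$ denotes absolute constants, and $\|u\|_A^2=u^\top Au$.

Fix landmarks $z_1,\dots,z_k$ with weights $\pi_j>0$. Define $\Phi:\mathcal H\to\mathbb R^k$ by $(\Phi f)_j=\sqrt{\pi_j}f(z_j)$. The *raw similarity vector* of $x$ is
$$a(x)=\Phi\psi(x)=\big(\sqrt{\pi_j}\,\kappa(z_j,x)\big)_{j\le k}.$$
A vector $u\in\mathbb R^k$ defines the predictor $f_u=\Phi^*u$, so that $f_u(x)=u^\top a(x)$. For $\mu>0$, put
$$G=\Phi\Phi^*,\qquad S=\mathbb E\,aa^\top,\qquad T=(S+\mu^2I)^{1/2}.\tag{1}$$
With equal weights $\pi_j=1/k$, we have $G=\mathbf K_{\rm zz}/k$. A gradient step on the LLSVM features is a gradient step on $a$ preconditioned by $G^{-1}$.

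Let $0<\mu\le1\le\Delta$, and let $\mathcal V\subseteq\mathcal H$ be a subspace containing every $\psi(z_j)$. We call the landmarks *$(\mu,\Delta)$-balanced on $\mathcal V$* if every nonzero $f\in\mathcal V$ satisfies
$$\frac1\Delta\le\frac{\sum_j\pi_jf(z_j)^2+\mu\|f\|^2}{\mathbb Ef(x)^2+\mu\|f\|^2}\le\Delta.\tag{2}$$
This condition is standard in Nyström analysis. Section IV recalls when random landmarks satisfy it.

*Proposition 1:* Under (2),
$$\frac{G+\mu I}{2\Delta}\preceq T\preceq\sqrt\Delta\,(G+\mu I),\tag{3}$$
and $a(x)^\top T^{-1}a(x)\le2\Delta$ for every $x$. If $f\in\mathcal V$ and $\|f\|\le B$, then $u=(G+\mu I)^{-1}\Phi f$ satisfies
$$\|u\|_T^2\le\sqrt\Delta B^2,\qquad \|u\|^2\le\frac{B^2}{4\mu},\qquad \mathbb E(f-f_u)^2\le\Delta\mu B^2.\tag{4}$$

*Proof:* Applying (2) to the functions $f_v$, $v\in\mathbb R^k$, gives
$$\Delta^{-1}(S+\mu G)\preceq G^2+\mu G\preceq\Delta(S+\mu G).$$
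The left inequality yields $T^2\preceq\Delta(G+\mu I)^2$. The right inequality and $2\Delta\mu G\preceq G^2+\Delta^2\mu^2I$ yield $G^2\preceq2\Delta S+\Delta^2\mu^2I$, and hence $(G+\mu I)^2\preceq4\Delta^2T^2$. The square root is operator monotone, so (3) follows.

Let $A=\Phi^*\Phi$. Then $\Phi^*(G+\mu I)^{-1}\Phi=A(A+\mu I)^{-1}\preceq I$. With (3), this proves the bounds on $a^\top T^{-1}a$ and $\|u\|_T^2$. The bound on $\|u\|^2$ follows from $s/(s+\mu)^2\le1/(4\mu)$.

Finally, $r=f-f_u=\mu(A+\mu I)^{-1}f$ lies in $\mathcal V$. By (2), $\mathbb Er^2\le\Delta\langle r,(A+\mu I)r\rangle\le\Delta\mu B^2$. □

Proposition 1 lets us replace the landmark matrix by $T$, which depends only on the distribution of the raw similarities. But $T$ is unknown, and it is also a $k\times k$ matrix. We next show how to use it without estimating or storing it.

## III. Implicit Whitening

In this section, $a$ is any random vector in $\mathbb R^k$ with finite second moments. Define $S$ and $T$ by (1), and let $\tau(a)=a^\top T^{-1}a$. We assume that a number $\rho\ge\mu$ is known such that
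$$\mathbb E\,\tau(a)\le\rho,\qquad \mathbb E[\tau(a)\,aa^\top]\preceq\rho S.\tag{5}$$
This holds if $\tau(a)\le\rho$ almost surely. It also holds with any $\rho\ge\chi\operatorname{tr}S^{1/2}$ if $\mathbb E(v^\top a)^4\le\chi\|v\|_S^4$ for all $v$. To see this, expand $\tau$ in an eigenbasis of $S$ and apply Cauchy–Schwarz to each term. Centered Gaussian vectors have $\chi=3$.

### A. Algorithm

We replace $T^{-1}$ by a sum of resolvents $\omega_i(S+\omega_i^2I)^{-1}$, where $\omega_i=2^{-i}$. Each resolvent is applied to the stream of gradients by an inner iteration that sees $S$ only through one unlabeled sample per step.

In a direction where $S$ has eigenvalue $\lambda$, the learner can tolerate a delay of about $\lambda^{-1/2}$ steps. Momentum responds that quickly, but a single small damping rate amplifies the sampling noise. We therefore average momenta with all the damping rates $\omega_j$.

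Let $L$ be the least positive integer with $2^L\ge800L^2\rho/\mu$. Thus $L=O(\log(2\rho/\mu))$.

**Algorithm 1** Implicitly Whitened SGD

*Input:* $\mu$, $\rho$, step size $\eta$, and number of steps $n$.

Set $s=2^{-L}/\mu$. Initialize $w$, $v^i$, and $p^{ij}$ to zero for $1\le i,j\le L$. For $t=0,\dots,n-1$:

1. Read a labeled sample $(a_t,y_t)$ and an independent unlabeled sample $b_t$ distributed as $a$.
2. Predict with $u_t=s\,w_t$. Obtain a scalar $g_t$, such as the derivative of the loss at $u_t^\top a_t$.
3. For all $i,j$, update
$$\begin{aligned}
r_t^i&=s\,g_ta_t-s^2(b_t^\top v_t^i)b_t-\omega_i^2v_t^i,\\
p_{t+1}^{ij}&=(1-\omega_j)p_t^{ij}+r_t^i,\\
v_{t+1}^i&=v_t^i+\frac1L\sum_jp_{t+1}^{ij}.
\end{aligned}$$
4. Set $w_{t+1}=w_t-\eta\sum_i\omega_iv_t^i$.

The algorithm stores $O(kL^2)$ numbers and performs $O(kL^2)$ operations per step.

*Theorem 1:* Assume (5). Let $g_t$ be any function of the past and of $(a_t,y_t)$ such that
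$$\Gamma^2:=\sum_{t<n}\mathbb E\big[g_t^2\max\{1,\tau(a_t)/\rho\}\big]<\infty.$$
Then, for every $u\in\mathbb R^k$ and $\eta>0$,
$$\mathbb E\sum_{t<n}g_t\,a_t^\top(u_t-u)\le L^2\left(\frac{2000\,\rho\|u\|_T^2}{\eta}+22\,\eta\,\Gamma^2\right).\tag{6}$$

Up to a factor $O(L^2)$, this is the usual guarantee for gradient descent with the exact preconditioner $T^{-1}/\rho$.

### B. Analysis

The substitution $(a,\mu,\rho,u,u_t)\mapsto(sa,s\mu,s\rho,u/s,u_t/s)$ preserves (5) and (6). We may therefore assume that $s=1$. By the minimality of $L$,
$$\mu=2^{-L},\qquad \frac1{1600L^2}<\rho\le\frac1{800L^2}.\tag{7}$$
Every eigenvalue $\lambda$ of $S$ satisfies $\sqrt\lambda-\mu\le\lambda/\sqrt{\lambda+\mu^2}\le\mathbb E\tau(a)\le\rho$. Hence $\sqrt\lambda\le2\rho\le1/400$.

We separate the sampling noise from the inner iteration by writing
$$\xi_t^i=(b_tb_t^\top-S)v_t^i,\qquad e_t^i=g_ta_t-\xi_t^i.$$
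Then $r_t^i=e_t^i-(S+\omega_i^2I)v_t^i$. We compare $u_t$ with a virtual iterate that applies each resolvent without delay:
$$\tilde u_0=0,\qquad\tilde u_{t+1}=\tilde u_t-\eta\sum_iP_ie_t^i,\qquad P_i=\omega_i(S+\omega_i^2I)^{-1}.\tag{8}$$

Fix $i$ and an eigenvector of $S$ with eigenvalue $\lambda$. Put $\Lambda^2=\lambda+\omega_i^2\le0.27$ and
$$M(z)=\frac zL\sum_{j=1}^L\frac1{z-1+\omega_j}.$$
Along this eigenvector, the generating functions $\hat v(z)=\sum_tv_tz^{-t}$ satisfy
$$(z-1)\hat v^i=M(\hat e^i-\Lambda^2\hat v^i).$$
Solving this relation and subtracting (8) from step 4 gives
$$v^i=V_i*e^i,\qquad (u_t-\tilde u_t)_t=\eta\sum_iD_i*e^i.\tag{9}$$
Here $*$ denotes convolution in time. The filters $V_i$ and $D_i$ are strictly causal, are diagonal in the eigenbasis of $S$, and have transfer functions
$$V_i(z)=\frac{M}{z-1+\Lambda^2M},\qquad D_i(z)=\frac{\omega_i(\Lambda^{-2}-V_i)}{z-1}=\frac{\omega_i}{\Lambda^2(z-1+\Lambda^2M)}.$$

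*Lemma 1:* Each $F\in\{V_i,D_i\}$ has all its poles in the open unit disk. With $\iota=\sqrt{-1}$,
$$|F(e^{\iota\theta})|\le\frac{10L}{\Lambda\max\{\Lambda,|\sin(\theta/2)|\}}.\tag{10}$$

*Proof:* By conjugate symmetry, take $0\le\theta\le\pi$. Put $\sigma=\sin(\theta/2)$, $\gamma=\cos(\theta/2)$, and $\bar\sigma=\max\{\sigma,\mu\}$. At $z=e^{\iota\theta}$,
$$M=e^{\iota\theta/2}m,\qquad z-1+\Lambda^2M=e^{\iota\theta/2}(2\iota\sigma+\Lambda^2m),$$
where
$$m=\frac1L\sum_j\frac1{\omega_j\gamma+\iota(2-\omega_j)\sigma}.$$
The squared modulus of the $j$th denominator lies between $\max\{\omega_j,\sigma\}^2$ and $\omega_j^2+4\sigma^2$. In particular, $|m|\le1/\bar\sigma$.

If $\sigma\ge\Lambda$, then $|2\iota\sigma+\Lambda^2m|\ge\sigma$. Both filters are then bounded by $1/(\Lambda\sigma)$.

If $\sigma<\Lambda$, then $\gamma\ge0.85$ and $\mu\le\bar\sigma\le\Lambda$. Choose $j$ with $\bar\sigma/2<\omega_j\le\bar\sigma$. Every term of $m$ has nonnegative real part, so
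$$\operatorname{Re}m\ge\frac{\gamma\,\omega_j}{L(\omega_j^2+4\bar\sigma^2)}\ge\frac1{10L\bar\sigma}.$$
Thus $|2\iota\sigma+\Lambda^2m|\ge\Lambda^2/(10L\bar\sigma)$, and both filters are bounded by $10L/\Lambda^2$. This proves (10).

The poles are roots of the monic polynomial $(z-1+\Lambda^2M)\prod_j(z-1+\omega_j)$. Regard $\Lambda^2\in(0,0.27]$ as a free parameter. No root lies on the unit circle, because $\operatorname{Re}m>0$ for $\theta<\pi$, and $|2\iota+\Lambda^2m|\ge2-\Lambda^2$ for $\theta=\pi$.

At $\Lambda=0$, the roots are the numbers $1-\omega_j$ and a simple root at $1$. That root moves to $1-\Lambda^2M(1)+O(\Lambda^4)$, where $M(1)>0$. All roots are therefore inside the disk for small $\Lambda>0$, and by continuity they stay inside. □

For a random sequence $q$, define the seminorm $[q]$ by $[q]^2=\sum_{t<n}\mathbb E\|q_t\|_S^2$.

*Lemma 2:* For every $i$, we have $[v^i]\le21L\Gamma$ and $[D_i*e^i]\le21L\Gamma$.

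*Proof:* Let $F\in\{V_i,D_i\}$ have impulse response $(F_t)$. By (10), $\lambda|F|\le10L$ on the unit circle. Parseval's identity and causality give, for any sequence $h$,
$$[F*(S^{1/2}h)]^2\le100L^2\sum_{t<n}\mathbb E\|h_t\|^2.\tag{11}$$
Since $\sin(\theta/2)\ge\theta/\pi$ on $[0,\pi]$, we also have
$$\frac\lambda\pi\int_0^\pi|F(e^{\iota\theta})|^2d\theta\le100L^2\int_0^1\frac{dx}{\max\{\Lambda,x\}^2}\le\frac{200L^2}{\Lambda}.$$
As $\Lambda\ge\sqrt{\lambda+\mu^2}$, this means that $\sum_tF_tSF_t\preceq200L^2T^{-1}$. For a square-integrable martingale difference sequence $q$, the cross terms vanish, and so
$$[F*q]^2\le200L^2\sum_{t<n}\mathbb E\,\tau(q_t).\tag{12}$$

Let $\mathbb E_t$ denote expectation given the samples before step $t$. For every $v$, Cauchy–Schwarz gives $|v^\top\mathbb E_t[g_ta_t]|\le\|v\|_S(\mathbb E_tg_t^2)^{1/2}$. We can therefore write
$$g_ta_t=S^{1/2}h_t+q_t,\qquad \|h_t\|^2\le\mathbb E_tg_t^2,\qquad \mathbb E_tq_t=0.$$
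Also $\mathbb E_t\xi_t^i=0$. Centering does not increase the mean of $\tau$, so the definition of $\Gamma$ and (5) give
$$\sum_{t<n}\mathbb E\tau(q_t)\le\rho\Gamma^2,\qquad\sum_{t<n}\mathbb E\tau(\xi_t^i)\le\rho[v^i]^2.\tag{13}$$
All second moments here are finite, by induction on $t$ using (5).

Now combine (11)–(13) with $200L^2\rho\le1/4$:
$$[F*e^i]\le10L\Gamma+\tfrac12\Gamma+\tfrac12[v^i].$$
Taking $F=V_i$ gives $[v^i]\le(20L+1)\Gamma$. Taking $F=D_i$ then gives the same bound for $[D_i*e^i]$. □

*Proof of Theorem 1:* Let $P=\sum_iP_i$. For each eigenvalue $\ell$ of $T$, some $\omega_i$ lies in $(\ell/2,\ell]$. That term alone shows that $P\succeq\frac25T^{-1}$. By (7),
$$\tfrac12\|u\|_{P^{-1}}^2\le2000L^2\rho\|u\|_T^2.\tag{14}$$

Put $d_t=\sum_iP_ie_t^i$. Then $\mathbb E_t[P^{-1}d_t]=\mathbb E_t[g_ta_t]$. Expanding $\|\tilde u_{t+1}-u\|_{P^{-1}}^2$ and summing over $t$ yields
$$\mathbb E\sum_{t<n}g_ta_t^\top(\tilde u_t-u)\le\frac{\|u\|_{P^{-1}}^2}{2\eta}+\frac\eta2\sum_{t<n}\mathbb E\|d_t\|_{P^{-1}}^2.\tag{15}$$
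Cauchy–Schwarz and $P_i\preceq T^{-1}$ give $\|d_t\|_{P^{-1}}^2\le\sum_i\|e_t^i\|_{P_i}^2\le\sum_i\tau(e_t^i)$. By (13) and Lemma 2,
$$\sum_{t<n}\mathbb E\tau(e_t^i)\le2\rho(1+441L^2)\Gamma^2\le2\Gamma^2.$$
The last term of (15) is thus at most $\eta L\Gamma^2$.

Finally, $a_t$ is independent of $u_t-\tilde u_t$. Cauchy–Schwarz, (9), and Lemma 2 give
$$\mathbb E\sum_{t<n}g_ta_t^\top(u_t-\tilde u_t)\le\Gamma\cdot\eta\sum_i[D_i*e^i]\le21\eta L^2\Gamma^2.$$
Adding this to (15) and using (14) proves (6). □

### C. Consequences for Linear Models

Write $\bar u=\frac1n\sum_{t<n}u_t$.

*Corollary 1:* Assume (5), and let the loss be convex and 1-Lipschitz in the prediction. Take $g_t$ to be a subgradient and $\eta=7N/\sqrt n$. Then the expected excess risk of $\bar u$ over any $u$ with $\rho\|u\|_T^2\le N^2$ is at most $600L^2N/\sqrt n$.

*Proof:* We have $\Gamma^2\le2n$. Apply (6), the subgradient inequality, and Jensen's inequality. □

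*Corollary 2:* Let $y=u_*^\top a$, where $\mathbb E(v^\top a)^4\le\chi\|v\|_S^4$ for all $v$. Let $S$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$, and set $\mu=\sqrt{\lambda_k}$ and $\rho=\chi\operatorname{tr}S^{1/2}$. For $0<\varepsilon\le1/2$, Algorithm 1 with restarts finds $\hat u$ with $\mathbb E\|\hat u-u_*\|_S^2\le\varepsilon\|u_*\|_S^2$ from
$$O\Big(\chi L^4\log(1/\varepsilon)\sum_{j=1}^k\sqrt{\lambda_j/\lambda_k}\Big)$$
samples.

*Proof:* Take $g_t=a_t^\top u_t-y_t$ and $\eta=1/(88L^2)$. With $u=u_*$, the left side of (6) is $E=\sum_t\mathbb E\|u_t-u_*\|_S^2$. By (5), $E$ is finite and $\Gamma^2\le2E$. Also $T\preceq\sqrt2\,S/\mu$. Hence $E\le cL^4(\rho/\mu)\|u_*\|_S^2$.

After $O(L^4\rho/\mu)$ steps, $\bar u$ therefore halves the expected squared error. Restart on the residual labels $y-\bar u^\top a$. □

## IV. Kernel SVM From Raw Similarities

We now run Algorithm 1 on the vectors $a(x)$, with $\rho=2\Delta$ and the hinge subgradient
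$$g_t=-y_t\mathbf 1\{y_tf_{u_t}(x_t)<1\}.$$
The landmarks are fixed before the stream begins. A step costs $2k$ kernel evaluations and $O(kL^2)$ further operations. No entry of $\mathbf K_{\rm zz}$ is used.

*Theorem 2:* Let the landmarks be $(\mu,\Delta)$-balanced on $\mathcal V$, and let $f\in\mathcal V$ have $\|f\|\le B$.

(a) With $\eta=13\Delta^{3/4}B/\sqrt n$,
$$\mathbb E\,\mathcal R(f_{\bar u})\le\mathcal R(f)+\frac{600\Delta^{3/4}L^2B}{\sqrt n}+B\sqrt{\Delta\mu}.$$

(b) Suppose that $yf(x)\ge1$ almost surely. With $\eta=1/(88L^2)$, a uniformly random iterate satisfies
$$\mathbb E\operatorname{err}(f_{u_t})\le\frac{c\,\Delta^{3/2}L^4B^2}{n}+8\Delta\mu B^2.$$

*Proof:* By Proposition 1, $\tau(a)\le\rho$ everywhere. So (5) holds and $\Gamma^2=n\nu$, where $\nu=\frac1n\sum_t\mathbb Eg_t^2\le1$. Apply Theorem 1 to the vector $u$ in (4), and bound the contribution of $f_u-f$ by Cauchy–Schwarz:
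$$\frac1n\sum_{t<n}\mathbb E\,g_t\big(f_{u_t}(x_t)-f(x_t)\big)\le\frac{4000\Delta^{3/2}L^2B^2}{\eta n}+22\eta L^2\nu+B\sqrt{\Delta\mu\nu}.\tag{16}$$
Convexity gives (a).

For (b), apply (16) to $2f$, which has norm at most $2B$. The left side is then at least $\nu$. On the right side, $22\eta L^2\nu=\nu/4$ and $2B\sqrt{\Delta\mu\nu}\le\nu/4+4\Delta\mu B^2$. Solve for $\nu$, which bounds the expected error of a random iterate. □

Taking $\mathcal V$ to be the span of the landmarks compares the algorithm with the predictors available to LLSVM. Taking $\mathcal V=\mathcal H$ compares it with those available to the full kernel SVM.

*Choice of landmarks:* Let $\Sigma=\mathbb E\,\psi(x)\otimes\psi(x)$ and
$$d_\infty(\mu)=\sup_x\langle\psi(x),(\Sigma+\mu I)^{-1}\psi(x)\rangle\le1/\mu.$$
Draw
$$k\ge c\,(1+d_\infty(\mu))\log\frac2{\mu\delta}\tag{17}$$
i.i.d. landmarks from the input distribution, with equal weights. The operator Bernstein inequality [7], applied as in [8], gives
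$$\big\|(\Sigma+\mu I)^{-1/2}(\Phi^*\Phi-\Sigma)(\Sigma+\mu I)^{-1/2}\big\|\le\tfrac12$$
with probability at least $1-\delta$. The landmarks are then $(\mu,2)$-balanced on $\mathcal H$.

For $\mu=1/n$, Theorem 2 gives excess risk $\widetilde O(B/\sqrt n)$ in general and error $\widetilde O(B^2/n)$ on separable data. Up to logarithmic factors, these are the classical minimax rates. Condition (17) is the usual landmark requirement of the Nyström method, so omitting $\mathbf K_{\rm zz}$ calls for no extra landmarks. Other choices, such as cluster centers, are covered whenever they satisfy (2).

## V. Related Methods

### A. Nyström Methods

The closest statistical result is that of Della Vecchia *et al.* [3]. They preserve kernel rates for Lipschitz losses, using an explicit embedding that needs $O(nk^2)$ time and $O(k^2)$ memory. For the square loss, FALKON [9] needs $\widetilde O(nk+k^3)$ time and still stores a $k\times k$ matrix. EigenPro 3 [10] reaches memory linear in $k$ for the square loss by repeatedly solving systems in $\mathbf K_{\rm zz}$ approximately. To our knowledge, Theorem 2 is the first optimal-rate guarantee for a one-pass Nyström SVM whose memory and time per sample are both near-linear in $k$.

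### B. Reduced SVM

Balcan *et al.* [11] studied both the raw and the whitened map. Srebro [6] showed that the raw map can reduce a margin of $1/B$ to order $1/B^2$, for which standard margin bounds require order $B^4$ samples. We show that the actual loss lies in the dependence on the target error $\varepsilon$. Up to logarithmic factors, RSVM needs $B^2/\varepsilon^{3/2}$ samples, whereas kernel SVM needs $B^2/\varepsilon$.

Use equal weights and i.i.d. landmarks. For every value of the regularization parameter, the optimality conditions of RSVM give a predictor of the form
$$\hat f(x)=b+\sum_{i=1}^n\theta_iy_i\,a(x_i)^\top a(x),\qquad\theta_i\ge0.\tag{18}$$
The perceptron and ordinary hinge-loss SGD on raw similarities also have this form. Call a distribution *$B$-separable* if some $f$ with $\|f\|\le B$ has $yf(x)\ge1$ almost surely.

*Theorem 3:* Let $n\ge B^2\ge8$.

(a) There is a $B$-separable distribution for the linear kernel with the following property. For every $k$, with probability at least $0.3$, every predictor (18) has error at least $2^{-22}(B^2/n)^{2/3}$. The landmarks may be independent of the training set or a random subset of it.

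(b) Let $\varepsilon=(B^2\log n/n)^{2/3}$, and draw $k\ge c(B^2/\varepsilon)\log n$ landmarks independently of the training set. For every kernel and every $B$-separable distribution, the minimizer of
$$\frac{\varepsilon^2}{B^4}\|u\|^2+\frac1n\sum_i(1-y_if_u(x_i))_+\tag{19}$$
has error $O(\varepsilon)$ with probability at least $0.9$.

*Proof of (a):* Put $m=2\lfloor B^2/8\rfloor$, $D=\lceil(n/m)^{1/3}\rceil$, and $p=2^{-14}D^{-2}$. Take $m$ mutually orthogonal blocks, each with orthonormal vectors $e_+,e_-,e_1,\dots,e_D$.

To draw a sample, choose a block and an index $r\le D$ uniformly. With probability $1-p$, output the *frequent* point $(e_++e_r)/\sqrt2$ with label $+1$. Otherwise output the *rare* point $(e_-+e_r)/\sqrt2$ with label $-1$. Pair the blocks, and reverse all labels in one block of each pair. The sum over blocks of $\pm\sqrt2(e_+-e_-)$ has margin one and squared norm $4m\le B^2$.

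Suppose that $b\ge0$, and consider a block whose labels were not reversed. If $b<0$, the same argument applies to $-\hat f$ on the reversed blocks.

Let $k_r$ and $l_r$ count the landmarks at the frequent and rare points of index $r$. Put $k_+=\sum k_r$, $k_-=\sum l_r$, and $k_*=\min k_r$. Let $\alpha_r$ and $\beta_r$ be the sums of the $\theta_i$ at these two points, with totals $\alpha$ and $\beta$.

After a common positive rescaling of the $\theta_i$, the two predictions are $b+W_++W_r$ and $b+W_-+W_r$, where
$$\begin{aligned}
W_+&=\textstyle\sum_rk_r(\alpha+\alpha_r-\beta_r)\le2k_+\alpha-k_*\beta,\\
W_-&=\textstyle\sum_rl_r(\alpha_r-\beta_r-\beta)\ge-2k_-\beta,\\
W_r&=k_r(\alpha+\alpha_r-\beta_r)+l_r(\alpha_r-\beta_r-\beta).
\end{aligned}$$
Call $r$ *unseen* if its rare point is absent from the training set. In that case $\beta_r=0$, so $W_r\ge k_*\alpha-k_-\beta$.

If both points of an unseen index are classified correctly, then $W_+>W_-$ and $W_-+W_r<0$. These inequalities give $2k_+\alpha>(k_*-2k_-)\beta$ and $k_*\alpha<3k_-\beta$. Hence $\beta>0$, and
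$$k_-\ge1\quad\text{and}\quad k_*(k_*-2k_-)\le6k_+k_-.\tag{20}$$

We show that (20) is unlikely. Let $h=k/m$. If $hp\le1/8$, then $\Pr[k_-\ge1]\le1/8$.

If $hp>1/8$, Markov's inequality gives $k_+\le8h$ and $k_-\le8hp$, except with probability $1/4$. Chebyshev's inequality and a union bound give $k_*\ge h/(4D)$, except with probability $8D^2/h<2^{-8}$. When these three bounds hold,
$$k_*(k_*-2k_-)\ge\frac{h^2}{32D^2}>384h^2p\ge6k_+k_-,$$
so (20) fails.

The expected number of rare training samples in the block is at most $2^{-14}D$. Thus, with probability at least $0.74$, condition (20) fails and at least $D/2$ indices are unseen. This event does not depend on $b$ or $\theta$.

Both blocks of a pair have this property with probability at least $0.48$. Consequently, at least a quarter of the pairs have it with probability at least $0.3$. Each such pair contributes error at least $p/(2m)$, whatever the sign of $b$. The total error is then at least $p/16\ge2^{-22}(B^2/n)^{2/3}$. □

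*Proof of (b):* We use two standard facts.

- On $N$ points of norm at most $X$, linear functions with weight norm at most $W$ have an $\ell_\infty$ cover of radius $\delta$ and log-size $O((WX/\delta)^2\log(N(2+WX/\delta)))$ [12].
- Suppose a class has an $\ell_\infty$ cover of radius $1/4$ and size $\mathcal N$ on every set of $2n$ points. With probability $0.99$, each of its members has error at most twice the fraction of training margins below $1/2$, plus $O(\log(2\mathcal N)/n)$ [13, Ch. 13].

We may assume that $\varepsilon\le1$. Set $\mu=\varepsilon/B^2$ and $R=B^2/\sqrt\varepsilon\le n$. By (17), the landmarks are $(\mu,2)$-balanced on $\mathcal H$ with probability $0.99$.

Apply (4) to a separator $f$. Then $\|2u\|\le R$, and the hinge loss of $f_{2u}$ is at most $(2|f-f_u|-1)_+\le(f-f_u)^2$. The expected value of (19) at $2u$ is therefore at most $3\varepsilon$. With probability $0.95$, the minimizer has norm at most $8R$, and at most a fraction $120\varepsilon$ of its training margins are below $1/2$.

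It remains to cover the class $\{f_v:\|v\|\le8R\}$. Split $\mathbb R^k$ into the span of the top $\lceil R\rceil$ eigenvectors of $G$ and its orthogonal complement. Since $\|a(x)\|\le1$, a Euclidean net covers the first part at radius $1/8$ with log-size $O(R\log n)$.

Since $\operatorname{tr}G\le1$, the remaining eigenvalues are at most $1/R$. The projection of $a(x)=\Phi\psi(x)$ onto the second part thus has squared norm at most $1/R$. The first fact covers that part at radius $1/8$, also with log-size $O(R\log n)$. The second fact now gives error $O(\varepsilon+R\log n/n)=O(\varepsilon)$. □

Algorithm 1 escapes the lower bound because its unlabeled corrections take the predictor outside the form (18). Table I summarizes the comparison.

**TABLE I.** Costs and worst-case error on separable data with enough landmarks. Logarithmic factors and storage of the landmarks are omitted.

| Method | Kernel map | Time per sample | Memory | Error |
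|---|---|---|---|---|
| LLSVM | $\mathbf K_{\rm rz}\mathbf K_{\rm zz}^{-1/2}$ | $k^2$ | $k^2$ | $B^2/n$ |
| RSVM | $\mathbf K_{\rm rz}$ | $k$ per pass | $k$ | $(B^2/n)^{2/3}$ |
| Algorithm 1 | $\mathbf K_{\rm rz}$ | $k$, one pass | $k$ | $B^2/n$ |

### C. Preconditioning and Momentum

Full-matrix AdaGrad [14] preconditions by an inverse square root. Cutkosky [15] proved bounds of the type in Corollary 1, in terms of gradient second moments, for adversarial data and with quadratic memory. Sketched variants [16] store a low-rank part and pay for the discarded spectrum. Theorem 1 needs no low-rank structure. It relies instead on i.i.d. sampling, a linear predictor, and (5).

For noiseless Gaussian least squares, the accelerated SGD of Jain *et al.* [17] halves the error in $\widetilde O(\sqrt{k\operatorname{tr}S/\lambda_k})$ samples. By Cauchy–Schwarz, Corollary 2 is never worse, up to logarithmic factors. For $\lambda_j=j^{-2}$, it replaces $\widetilde O(k^{3/2})$ by $\widetilde O(k)$.

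Several of our ingredients come from earlier work. Averaging momenta with different damping rates is the aggregated momentum of Lucas *et al.* [18]. Yarotsky [19] showed that memory on many time scales can accelerate SGD while keeping it stable, for quadratic objectives with power-law spectra and a spectral model of the noise. That work is the closest precedent for Lemmas 1 and 2 and for Corollary 2. Resolvent sums for matrix roots [20], frequency-domain analysis of multiplicative noise [21], and virtual iterates [22] are established tools. Our contribution is to build from them a preconditioner with the guarantee (6), for arbitrary spectra and nonsmooth losses.

## VI. Conclusion

We showed that low-rank linearization does not need the landmark kernel matrix. Discarding it as RSVM does costs a polynomial factor in accuracy, but its effect can be recovered from the data stream in near-linear time and memory. Our guarantees for Algorithm 1 hold in expectation and assume i.i.d. data and exact arithmetic. The constants are large, and we have not evaluated the method experimentally. It remains open whether the logarithmic factors can be removed and whether landmarks that violate (2) can be handled at the same cost.

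## References

[1] L. Lan, Z. Wang, S. Zhe, W. Cheng, J. Wang, and K. Zhang, "Scaling up kernel SVM on limited resources: A low-rank linearization approach," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Proc. NIPS*, 2001.

[3] A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco, "The Nyström method for convex loss functions," *J. Mach. Learn. Res.*, 2024, arXiv:2006.10016.

[4] Y.-J. Lee and O. L. Mangasarian, "RSVM: Reduced support vector machines," in *Proc. SIAM Int. Conf. Data Mining*, 2001.

[5] K.-M. Lin and C.-J. Lin, "A study on reduced support vector machines," *IEEE Trans. Neural Netw.*, 2003.

[6] N. Srebro, "How good is a kernel when used as a similarity measure?" in *Proc. COLT*, 2007.

[7] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, 2017.

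[8] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Proc. NIPS*, 2015.

[9] A. Rudi, L. Carratino, and L. Rosasco, "FALKON: An optimal large scale kernel method," in *Proc. NIPS*, 2017.

[10] A. Abedsoltan, M. Belkin, and P. Pandit, "Toward large kernel models," in *Proc. ICML*, 2023.

[11] M.-F. Balcan, A. Blum, and S. Vempala, "Kernels as features: On kernels, margins, and low-dimensional mappings," *Mach. Learn.*, 2006.

[12] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, 2002.

[13] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press, 1999.

[14] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, 2011.

[15] A. Cutkosky, "Better full-matrix regret via parameter-free online learning," in *Proc. NeurIPS*, 2020.

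[16] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan, "Sketchy: Memory-efficient adaptive regularization with frequent directions," in *Proc. NeurIPS*, 2023.

[17] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," in *Proc. COLT*, 2018.

[18] J. Lucas, S. Sun, R. Zemel, and R. Grosse, "Aggregated momentum: Stability through passive damping," in *Proc. ICLR*, 2019.

[19] D. Yarotsky, "Corner gradient descent," arXiv preprint, 2025.

[20] N. Hale, N. J. Higham, and L. N. Trefethen, "Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals," *SIAM J. Numer. Anal.*, 2008.

[21] J. C. Willems and G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Autom. Control*, 1971.

[22] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, 2017.
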